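\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tA}{\textsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{\bf Structural Controllability of Polysystems: An Exact Criterion for Undirected Hypergraphs of Even Order, and New Directed Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study homogeneous polynomial systems of odd degree with linear inputs, whose sparsity is prescribed by a hypergraph. For undirected hypergraphs, where the vertices of a hyperedge share one weight, we prove that accessibility and the absence of dilations characterize structural controllability. Maximum matchings also give the generic dimension of the controllable subspace and of each of its coordinate projections. For directed hypergraphs we prove that the two conditions suffice when some matching passes a coloring test, which allows any number of feedback hyperedges, or when every vertex receives an input. The general directed case is not settled. For both kinds of hypergraph we determine the minimum number of inputs, when an input may act on several vertices.
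\end{abstract}

\section{Introduction}
Consider the polysystem
\begin{equation}\label{eq:sys}
\dot x=F(x,u)=f(x)+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f(x)=\tA x^{k-1}$ is homogeneous of degree $k-1\geq1$. The monomials occurring in $F_i$ are the \emph{tails} of vertex $i$. They are recorded in a hypergraph $\h$ of order $k$, and their coefficients are given by the weights of its hyperedges. In a directed hypergraph each coefficient has its own weight. In an undirected hypergraph $\tA$ is supersymmetric, and one weight enters the equations of all vertices of a hyperedge. Section~\ref{sec:hyp} gives the precise definitions.

\begin{defn}[Structurally Controllable]
The system \eqref{eq:sys} is strongly controllable if any state can be steered to any other in any positive time. The hypergraph $\h$ is structurally controllable if some choice of nonzero weights makes \eqref{eq:sys} strongly controllable.
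\end{defn}

For linear systems there is a classical answer.

\begin{thm}[\citealp{lin,shields}]
A directed hypergraph of order $k=2$ is structurally controllable if and only if it has no inaccessible vertex and no dilation.
\end{thm}

\citet{liu} deduced a matching formula for the minimum number of inputs. Linear systems with symmetric weights were treated by \citet{menara} and by \citet{li}, who also considered the control of a target set of vertices.

\citet{pickard23} stated the same criterion for directed hypergraphs of every even order. We could not verify the sufficiency argument given there, which passes directly from a drop in rank to a combinatorial obstruction. The later paper of \citet{pickard26} proves necessity, and proves sufficiency when there is at most one feedback hyperedge. This means that some accessible, dilation-free spanning subhypergraph has at most $n+1$ hyperedges. That paper also gives a lower bound on the number of inputs and sufficient conditions for target controllability. Both papers let the coefficients vary independently, so neither covers the undirected model of \citet{chen}. We do not use their sufficiency statements.

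Our main result settles the undirected model and determines how much of it can be controlled when the criterion fails. Let $W$ be the controllable subspace, that is, the column space of the nonlinear controllability matrix. Let $\h_a$ be the accessible part of $\h$.

\begin{thm}\label{thm:und}
Let $\h$ be an undirected hypergraph of order $k\ge2$, and let $T$ be a set of system vertices.
\begin{enumerate}
\item[(i)] For generic weights, the dimension of the projection of $W$ onto the coordinates in $T$ is the largest number of vertices of $T$ that can be matched to distinct tails in $\h_a$.
\item[(ii)] If $k$ is even, $\h$ is structurally controllable if and only if it has no inaccessible vertex and no dilation.
\item[(iii)] If $k$ is even and the weights are generic, the coordinates in $T$ can be steered from $x=0$ to arbitrary values if and only if all of $T$ can be matched in $\h_a$.
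\end{enumerate}
\end{thm}

Thus on symmetric patterns the criterion of \citet{pickard23} holds with a stronger conclusion: the controllable realization can be taken supersymmetric, with positive weights.

The method also applies to directed hypergraphs. A \emph{selection} picks one tail for each vertex, and it is a \emph{matching} if these tails are distinct. In Section~\ref{sec:hyp} we attach to each selection an exponent matrix $M$, a digraph, and a coloring of the vertices.

\begin{thm}\label{thm:dir}
Let $\h$ be a directed hypergraph of order $k\geq2$ with no inaccessible vertex. For generic weights, $\dim W$ is at least the number of colors of any selection. If moreover $k$ is even and $\h$ has no dilation, then $\h$ is structurally controllable in each of the following cases.
\begin{enumerate}
\item[(a)] Some matching has $n$ colors. This holds whenever each strong component $Z$ of its digraph has a vertex lying on all cycles of $Z$, or satisfies $\det M_{ZZ}\ne0$.
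\item[(b)] Every system vertex receives an input. Different vertices may share the same input.
\end{enumerate}
\end{thm}

Case (a) contains the one-feedback theorem of \citet{pickard26}, as explained after Proposition~\ref{prop:components}, and puts no bound on the number of feedback hyperedges. It also contains Lin's theorem, because for $k=2$ every nontrivial strong component of a matching is a cycle. We do not prove sufficiency for all directed hypergraphs. The next result, however, needs no condition on the hypergraph.

\begin{thm}\label{thm:min}
Let $k$ be even. Take a directed or undirected hypergraph of order $k$ without control vertices, and let $\nu$ be the largest number of vertices that can be matched to distinct tails. If an input may act on several vertices, the least number of inputs that makes the hypergraph structurally controllable is $\max\{1,n-\nu\}$.
\end{thm}

Section~\ref{sec:poly} recalls the rank test for polysystems, and Section~\ref{sec:hyp} introduces the hypergraph structures. The three theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:test} describes the resulting test and the case it leaves open.

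\section{Polynomial Systems}\label{sec:poly}

\subsection{A Test for Polynomial Controllability}
We allow the coefficients of $F$ to lie in any field $\K\supseteq\R$.

\begin{defn}[Controllable Subspace]
$W(F)$ is the smallest subspace $W\subseteq\K^n$ such that $F(W\times\K^m)\subseteq W$.
\end{defn}

By polarization, $W(F)$ is obtained from the columns of $B$ by repeatedly applying the symmetric multilinear map associated with $f$. It is therefore the column space of the nonlinear controllability matrix of \citet{chen}, whose entries are polynomials in the coefficients of $F$. The theorem of \citet{jk} gives the following test; see \citet[Corollary 1]{chen} and, for general tensors, \citet[Proposition 2]{pickard26}.

\begin{thm}\label{thm:rank}
For even $k$, the system \eqref{eq:sys} is strongly controllable if and only if $W(F)=\R^n$.
\end{thm}

Trajectories starting at the origin stay in $W(F)$. Applying Theorem~\ref{thm:rank} to the restriction of \eqref{eq:sys} to $W(F)$ shows that, for even $k$, this subspace is exactly the set reachable from the origin.

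\subsection{Generic Ranks}
A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space. Suppose the coefficients of $F$ are rational functions of parameters $\theta$. Then the dimensions of $W(F)$ and of its coordinate projections generically equal their values over $\R(\theta)$, and never exceed them. In particular, setting some weights to zero cannot increase the generic dimension. For even $k$, structural controllability means that the generic dimension is $n$.

Both of our main arguments use the following observation.

\begin{lemma}\label{lem:span}
Let $g:\R^n\to\R^n$ be polynomial and let $X$ be a subspace. Suppose that at some $x\in X$ the rank of $Dg(x)|_X$ equals the maximal rank of $Dg$ on $\R^n$. Then $\spn g(X)=\spn g(\R^n)$.
\end{lemma}

\begin{proof}
Near $x$ the map $g$ has constant rank, so it is a submersion onto a submanifold. Its restriction to $X$ is a submersion at $x$ onto the same submanifold. Hence $g(X)$ contains $g(U)$ for some neighborhood $U$ of $x$ in $\R^n$. If a linear form $\lambda$ vanishes on $g(X)$, the polynomial $\lambda\circ g$ vanishes on $U$, and so it vanishes identically.
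\end{proof}

\section{Directed and Undirected Hypergraphs}\label{sec:hyp}

\subsection{Definition and Tensor Representation}
There are $n$ system vertices, with variables $x_i$, and $m$ control vertices, with variables $u_j$. A \emph{tail} is either one control vertex or a multiset of $k-1$ system vertices. We identify a tail with its exponent vector $\tau$ and with the monomial $z^\tau$, where $z=(x,u)$. We write $\ev_i$ for a unit vector and $\one$ for a vector of ones.

\begin{defn}[Hypergraphs of Order $k$]
There are two kinds of hyperedge.
\begin{itemize}
\item A directed hyperedge $e=(\tau,i)$ has the vector field $g_e=z^\tau\ev_i$. It acts on the system vertex $i$ and gives it the tail $\tau$.
\item An undirected hyperedge is a multiset $e$ of $k$ system vertices. It has the vector field $g_e=\nabla x^e$. It acts on each $i\in e$ and gives it the tail $e-i$.
\end{itemize}
A directed hypergraph is a set of directed hyperedges. An undirected hypergraph is a set of undirected hyperedges together with directed hyperedges whose tails are control vertices. In both cases, weights $\theta=(\theta_e)$ define the system $F_\theta=\sum_e\theta_eg_e$.
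\end{defn}

In the undirected case $f=\nabla P_\theta$, where $P_\theta=\sum\theta_ex^e$ is summed over the undirected hyperedges. If no hyperedge repeats a vertex, the tensor $\tA$ has entries $\theta_e/(k-1)!$. It is then the weighted version of the adjacency tensor of \citet{cooper}.

\subsection{Hypergraph Structures}
The first two notions are those of \citet{pickard23} and \citet{pickard26}.

\begin{defn}[Dilation]
A set $S$ of system vertices is a dilation if its vertices together have fewer than $|S|$ distinct tails.
\end{defn}

By Hall's theorem, a set can be matched to distinct tails exactly when it contains no dilation.

\begin{defn}[Accessible Vertices]
Layer $0$ consists of the control vertices. A system vertex outside the layers $0,\dots,l-1$ belongs to layer $l$ if one of its tails lies entirely in those layers. Such a tail is a forward tail of the vertex. A vertex $i$ is accessible if it belongs to some layer, which is then denoted $\ell(i)$.
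\end{defn}

The accessible part $\h_a$ consists of the accessible vertices and the hyperedges involving only them. A directed hypergraph is \emph{reduced} if every system vertex is accessible and has exactly one forward tail.

A selection $\gamma=(\gamma_1,\dots,\gamma_n)$ assigns to each system vertex one of its tails. Its exponent matrix $M$ is the $n\times n$ matrix in which $M_{ij}$ is the multiplicity of the system vertex $j$ in $\gamma_i$. Its digraph has an arc $j\to i$ when $M_{ij}>0$. For a partition $\Pi$ of the system vertices, define a partition $\Gamma(\Pi)$ as follows. Identify the variables $x_j$ within each class of $\Pi$, and put $i$ and $i'$ together when $z^{\gamma_i}$ and $z^{\gamma_{i'}}$ become equal.

\begin{defn}[Coloring]
Let $\Pi_0$ put two vertices together when their rows in $M^n$ are equal, and let $\Pi_{l+1}=\Gamma(\Pi_l)$. The colors of $\gamma$ are the classes of $\Pi_n$.
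\end{defn}

Two vertices in one class of $\Pi_1$ have equal rows in $M^{n+1}=M\cdot M^n$. This matrix has the same column space as $M^n$, so $\Pi_1$ refines $\Pi_0$. Since $\Gamma$ preserves refinement, each $\Pi_{l+1}$ refines $\Pi_l$, and hence $\Gamma(\Pi_n)=\Pi_n$. This is a form of color refinement, and the stable partitions are analogous to the balanced partitions of \citet{stewart}.

\section{Structural Controllability for Polysystems}\label{sec:main}
Proofs for linear systems often treat the nonzero and the zero modes separately, as in \citet{li}. For $k>2$ the linearization of $f$ at the origin vanishes, so we first find a better point of $W$ at which to linearize. We then show that $W$ contains all nonzero modes of that linearization. Lemma~\ref{lem:span} turns this into information about $f$ itself.

\subsection{Necessary}
Necessity is known. We include the argument because we need the reduction to $\h_a$.

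\begin{prop}\label{prop:nec}
The subspace $W(F_\theta)$ is supported on the accessible vertices and equals the controllable subspace of $\h_a$. If $\h$ has an inaccessible vertex or a dilation, then $W(F_\theta)\neq\R^n$ for all $\theta$.
\end{prop}

\begin{proof}
Every tail of an inaccessible vertex contains an inaccessible vertex. So a directed hyperedge outside $\h_a$ has an inaccessible vertex in its tail, and an undirected one contains at least two, counted with multiplicity. In both cases its vector field vanishes when all inaccessible coordinates are zero. This proves the first statement. If $S$ is a dilation, the polynomials $F_i$, $i\in S$, are linearly dependent, so $F$ takes values in a hyperplane.
\end{proof}

\subsection{The Nonzero Modes}
Throughout this subsection all vertices are accessible. Number them so that $\ell$ is nondecreasing. For each $i$, fix a hyperedge $a(i)$ giving it a forward tail $\beta_i$. The $i$th component of $g_{a(i)}$ is $z^{\beta_i}$. The hyperedge $a(i)$ acts on no vertex $j>i$. If it acts on some $j<i$, then $j$ occurs in $\beta_i$ and the tail given to $j$ contains $i$.

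Define the weighted degrees, the normalized system, and its Jacobian by
\[
d_i(\theta)=(F_\theta)_i(\one,\one),\qquad D=\diag(d_i),\qquad G_\theta=D^{-1}F_\theta,\qquad J=\partial_xG_\theta(\one,\one).
\]
The linear form $d_i$ involves $\theta_{a(i)}$ and no $\theta_{a(j)}$ with $j<i$. So $d_1,\dots,d_n$ are linearly independent.

\begin{lemma}\label{lem:normal}
There is a diffeomorphism $\sigma$ between two nonempty open sets of positive weights such that $G_\theta$ and $F_{\sigma(\theta)}$ differ by a diagonal change of the state coordinates. Moreover, $\one\in W(G_\theta)$ for generic $\theta$.
\end{lemma}

\begin{proof}
For an invertible $S=\diag(s)$, let $S\cdot\theta$ be obtained by multiplying $\theta_e$ by one factor $s_j$ for each occurrence of a system vertex $j$ in $e$, the head included. For both kinds of hyperedge,
\begin{equation}\label{eq:scale}
F_{S\cdot\theta}(x,u)=S\,F_\theta(Sx,u).
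\end{equation}
For positive $\theta$ put $\sigma(\theta)=D^{-1/2}\cdot\theta$. Then $F_{\sigma(\theta)}(x,u)=D^{1/2}G_\theta(D^{-1/2}x,u)$.

Let $\theta'$ be positive and small. The map $x\mapsto F_{\theta'}(x,\one)$ is a contraction of $[0,1]^n$, and its fixed point $s$ depends smoothly on $\theta'$. This point is the limit of the iterates of $0$, so $s\in W(F_{\theta'})$. Using the forward tails in order shows that every $s_i$ is positive.

Put $S=\diag(s)$ and $\theta=S\cdot\theta'$. By \eqref{eq:scale}, $d_i(\theta)=s_i^2$. Hence $\sigma(\theta)=\theta'$ and $\one=S^{-1}s\in W(G_\theta)$. The smooth map $\theta'\mapsto\theta$ has the smooth left inverse $\sigma$, so it is a diffeomorphism onto an open set. The rank condition $\one\in W(G_\theta)$ holds on that open set, and therefore generically.
\end{proof}

So generic dimensions may be computed with $G$ in place of $F$. For the rest of this subsection let $\K=\R(\theta)$ and $W=W(G)\subseteq\K^n$. Let $\cO_i\subset\K$ be the ring of fractions whose denominators are not divisible by $d_i$. It is a discrete valuation ring in which every $d_j$ with $j\ne i$ is a unit.

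\begin{lemma}\label{lem:unit}
Let $\h$ be undirected, or directed and reduced. If vertex $i$ has at least two tails, there are $x\in W\cap\cO_i^n$ and $u\in\R^m$ such that $F_i(x,u)$ is a unit of $\cO_i$.
\end{lemma}

\begin{proof}
If $\ell(i)=1$, take $x=0$ and let $u$ be the unit vector of the control vertex $\beta_i$. Then $F_i=\theta_{a(i)}$. This is a unit because $d_i$ involves at least two weights.

Now let $\ell(i)=p+1\ge2$, so that $i$ has no control tail. For real $\delta$ define
\[
x^{(0)}=0,\qquad x^{(l)}=\delta\,G(x^{(l-1)},\one),\qquad x=x^{(p)}.
\]
The vector $x^{(l)}$ lies in $W$ and is supported on the layers up to $l$. The entries of $x$ are thus polynomials in $\delta$, $\theta$ and the $1/d_j$ with $\ell(j)\le p$. It suffices to find $\delta$ and a real $\theta$ at which $d_i=0$, these $d_j$ are nonzero, and $F_i(x,\one)\ne0$.

Choose a hyperedge $e'$ giving $i$ a tail $\tau\ne\beta_i$, and write the $i$th component of $g_{e'}$ as $c\,x^\tau$. With free variables $t_j$ and $\varepsilon$, set
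\[
\theta_{a(j)}=t_j\quad(\ell(j)\le p),\qquad\theta_{a(i)}=c\varepsilon,\qquad\theta_{e'}=-\varepsilon,
\]
and set all other weights to zero. Then $d_i=0$ and $F_i=c\varepsilon(x^{\beta_i}-x^\tau)$. Each $d_j$ with $\ell(j)\le p$ still involves $t_j$.

For $\ell(j)\le p$ define recursively
\[
y_j=\frac{t_j}{d_j}\prod_hy_h^{\beta_{jh}},\qquad r_j=1+\sum_h\beta_{jh}r_h,
\]
where $\beta_{jh}$ is the multiplicity of the system vertex $h$ in $\beta_j$. Induction on $l$ gives
\[
x_j^{(l)}=\delta^{r_j}\bigl(y_j+O(\delta)\bigr)\qquad\text{for }\ell(j)\le l\le p.
\]
Indeed, $a(j)$ produces the leading term. Any other $a(h)$ with $\ell(h)\le p$ that acts on $j$ contributes a multiple of $x_h$, and $r_h>r_j$. The hyperedges $a(i)$ and $e'$ can contribute only multiples of $x_i=0$.

If $\tau$ contains a vertex of layer greater than $p$, then $x^\tau=0\neq x^{\beta_i}$ and we are done. This always happens in the reduced directed case.

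Otherwise $\h$ is undirected and $c=1$, and it suffices to show that $y^{\beta_i}\ne y^\tau$. Let $j$ be the last vertex with $n_j:=\beta_{ij}-\tau_j\ne0$. By the recursion,
\[
y^{\beta_i}/y^\tau=\prod_{h\le j}(t_h/d_h)^{n_h}
\]
for some integers $n_h$, $h<j$. The form $d_j$ contains the term $n_j\varepsilon$, and $d_h$ contains $t_h$ for $h<j$. So none of these denominators is a multiple of $t_j$. The quotient therefore has order $n_j\neq0$ along $t_j=0$, and it is not identically $1$.
\end{proof}

\begin{prop}\label{prop:nil}
Let $\h$ be undirected with all vertices accessible, or directed and reduced. For generic weights, $W(G_\theta)$ contains $\one$ and $\im J^n$.
\end{prop}

\begin{proof}
We work over $\K$. By Lemma~\ref{lem:normal}, $\one\in W$. For $w\in W$ we have $G(\one+sw,\one)\in W$ for all $s$, so $Jw\in W$. Let $\chi(\mu)$ be the characteristic polynomial of the map induced by $J$ on $\K^n/W$. We must show that $\chi$ is a power of $\mu$.

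The polynomial $\chi$ is a monic factor of $\det(\mu I-J)$. By Gauss's lemma, its coefficients lie in $\R[\theta,1/d_1,\dots,1/d_n]$. We show that they have no pole along any $d_i=0$.

All rows of $J$ other than row $i$ have entries in $\cO_i$. If $i$ has only one tail, then $G_i=z^{\beta_i}$ and row $i$ is constant. Otherwise row $i$ has entries in $d_i^{-1}\cO_i$. In that case take $x$ and $u$ from Lemma~\ref{lem:unit}. The vector
\[
\frac{d_i\,G(x,u)}{F_i(x,u)}\in W
\]
is congruent to $\ev_i$ modulo $d_i\cO_i^n$, so $\ev_i/d_i\in\cO_i^n+W$. In both cases $J\cO_i^n\subseteq\cO_i^n+W$.

The image of $\cO_i^n$ in $\K^n/W$ is therefore invariant under $J$. It is finitely generated and torsion free, hence free, and it spans $\K^n/W$. Computing $\chi$ in a basis of this module gives $\chi\in\cO_i[\mu]$.

So the coefficients of $\chi$ are polynomials in $\theta$. Multiplying all weights by one nonzero scalar does not change $G$, so it does not change $\chi$. The coefficients are therefore constants.

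Finally set $\theta_{a(i)}=\varepsilon^i$ for each $i$, and set all other weights to zero. As $\varepsilon\downarrow0$ we have $G_i\to z^{\beta_i}$, so $J$ tends to a strictly triangular matrix. The fixed polynomial $\chi$ divides $\det(\mu I-J)$ for every $\varepsilon>0$, and hence divides $\mu^n$.
\end{proof}

\subsection{Sufficient: Undirected Hypergraphs}

\begin{prop}\label{prop:image}
If $\h$ is undirected and all vertices are accessible, then $W(F_\theta)=\spn F_\theta(\R^n\times\R^m)$ for generic $\theta$.
\end{prop}

\begin{proof}
The left side is always contained in the right side. By Lemma~\ref{lem:normal} it suffices to prove the reverse inclusion for $G_\theta$, with $\theta$ generic and positive. Put $W=W(G_\theta)$.

The matrix $J=D^{-1}\nabla^2P_\theta(\one)$ is similar to a real symmetric matrix. Hence $\im J^n=\im J^2=\im J$, and Proposition~\ref{prop:nil} gives $JW=\im J$.

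For an invertible $S=\diag(s)$ we have $S\,\nabla^2P_\theta(s)\,S=\nabla^2P_{S\cdot\theta}(\one)$. A generic $\theta$ maximizes the rank of $\nabla^2P_\theta(\one)$ among all weights. For such $\theta$, the point $\one$ therefore maximizes the rank of $\nabla^2P_\theta$ on $\R^n$.

Apply Lemma~\ref{lem:span} to $g=D^{-1}f$, the subspace $W$, and the point $\one$. It gives $\spn g(\R^n)=\spn g(W)\subseteq W$. Since $W$ also contains the columns of $D^{-1}B$, the result follows.
\end{proof}

It remains to show that sharing weights creates no linear relations among the $F_i$ beyond those caused by dilations.

\begin{prop}\label{prop:hall}
Let $\h$ be undirected. For generic weights, the polynomials $F_i$, $i\in T$, are linearly independent if and only if $T$ contains no dilation.
\end{prop}

\begin{proof}
A dilation gives a dependence. Conversely, let $C$ be a minimal dependent set over $\K=\R(\theta)$. Write $\eta\cdot F=0$, where $\eta\in\K^n$ has support $C$. The $\K$-span $L$ of the $F_i$, $i\in C$, has dimension $|C|-1$. We show that $L$ contains every tail of every vertex of $C$, so that $C$ is a dilation.

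Differentiating $\eta\cdot F=0$ with respect to $\theta_e$ gives
\[
\eta\cdot g_e=-(\partial\eta/\partial\theta_e)\cdot F\in L.
\]
This settles the control tails.

Let $\partial_\eta=\sum\eta_i\,\partial/\partial x_i$. The relation gives $\partial_\eta P_\theta=0$. Hence $\partial_\eta F_i=\partial_{x_i}\partial_\eta P_\theta=0$ for all $i$, and $\partial_\eta$ annihilates $L$. For an undirected hyperedge $e$ we have $\partial_\eta x^e=\eta\cdot g_e\in L$, so $\partial_\eta^2x^e=0$. The degree of $(x+s\eta)^e$ in $s$ is the number of vertices of $e$ in $C$, counted with multiplicity. This number is therefore at most one. So if $e$ contains $i\in C$, then $\eta_ix^{e-i}=\partial_\eta x^e\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
By Proposition~\ref{prop:nec} we may pass to $\h_a$ in (i). By Proposition~\ref{prop:image}, the dimension in question is the rank of the family $(F_i)_{i\in T}$. Proposition~\ref{prop:hall} and Hall's theorem now give (i). Parts (ii) and (iii) follow from Theorem~\ref{thm:rank} and the remark after it.
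\end{proof}

The parity assumption in (ii) is needed. Take $k=3$, separate inputs at the vertices $4$ and $5$, and the hyperedges $\{1,4,5\}$, $\{2,4,5\}$, $\{3,4,5\}$, $\{1,2,3\}$ with nonzero weights $b_1,b_2,b_3,c$. There is no inaccessible vertex and no dilation. By symmetry we may assume $|b_1|\ge|b_2|,|b_3|$. Put
\[
\xi=\bigl(-(|b_2|+|b_3|)/b_1,\ \operatorname{sgn}b_2,\ \operatorname{sgn}b_3\bigr),\qquad y_i=\xi_ix_i,\qquad h=y_1+y_2+y_3.
\]
Then
\[
\frac{\xi_1\xi_2\xi_3}{c}\,\dot h=\bigl[\xi_1^2y_2y_3-(y_2+y_3)^2\bigr]+h\,(y_2+y_3).
\]
The bracket is nonpositive because $\xi_1^2\le4$. So one of the half-spaces $h\ge0$ and $h\le0$ is invariant, whatever the input.

\subsection{Sufficient: Directed Hypergraphs}

\begin{prop}\label{prop:colors}
Let $\h$ be directed with all vertices accessible. The generic dimension of $W$ is at least the number of colors of any selection $\gamma$.
\end{prop}

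\begin{proof}
At each vertex keep the tail $\gamma_i$ and, if $\gamma_i$ is not forward, one forward tail. Delete all other hyperedges. The layers do not change, the hypergraph becomes reduced, and the generic dimension does not increase. Call the new generic dimension $r$.

Let generic weights tend to the point that gives weight $1$ to the selected hyperedges and $0$ to the others. Then $G_\theta$ tends to the monomial map $\phi(x,u)=(z^{\gamma_i})_i$, and $J$ tends to $M$. Along a subsequence, $W(G_\theta)$ tends to a subspace $X$ of dimension $r$. By Proposition~\ref{prop:nil},
\[
\one\in X,\qquad\im M^n\subseteq X,\qquad\phi(X\times\R^m)\subseteq X.
\]

For a partition $\Pi$, let $V_\Pi$ be the space of vectors that are constant on its classes. Let $g$ be the $n$th iterate of $x\mapsto\phi(x,\one)$. It preserves $X$ and is the monomial map with exponent matrix $M^n$. Its Jacobian at $\one$ is $M^n$. At any other point with nonzero coordinates the Jacobian differs from $M^n$ by invertible diagonal factors, so the rank at $\one$ is maximal. Also $M^nX\supseteq\im M^{2n}=\im M^n$. Since distinct monomials are linearly independent, Lemma~\ref{lem:span} gives
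\[
X\supseteq\spn g(\R^n)=V_{\Pi_0}.
\]
For the same reason, $\spn\phi(V_\Pi\times\R^m)=V_{\Gamma(\Pi)}$ for every $\Pi$. By induction $X\supseteq V_{\Pi_n}$, so $r$ is at least the number of colors.
\end{proof}

\begin{prop}\label{prop:components}
Let $\gamma$ be a matching. Suppose that each strong component $Z$ of its digraph has a vertex lying on all cycles of $Z$, or satisfies $\det M_{ZZ}\ne0$. Then $\gamma$ has $n$ colors.
\end{prop}

\begin{proof}
Take the components in topological order. Assume that the vertices in the union $U$ of the components preceding $Z$ have distinct colors. We prove the same for $U\cup Z$.

No arc enters $U\cup Z$ from outside, and none goes from $Z$ to $U$. So a vector in $\im(M_{ZZ})^n$, extended by zero on $U$, is the restriction to $U\cup Z$ of a vector in $\im M^n$. It is therefore constant on each color. In particular, if $\ev_v\in\im(M_{ZZ})^n$, no other vertex of $U\cup Z$ has the color of $v$. This settles the case $\det M_{ZZ}\ne0$.

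Suppose next that $Z$ has cycles and that all of them pass through $v$. We show that $\ev_v\in\im(M_{ZZ})^n$. Let $L$ be the greatest length of a cycle in $Z$. For $i\in Z$ and $l\ge1$, consider the walks of length $l$ from $v$ to $i$ that make no intermediate visit to $v$. Let $p_{il}$ be the sum, over these walks, of the product of the entries of $M$ along the walk. Since $Z$ is strongly connected and $Z-v$ is acyclic, we have $p_{vL}>0$, $p_{vl}=0$ for $l>L$, and $p_{il}=0$ for $i\ne v$ and $l\ge L$.

Start from $a_0=1$ and $a_1=\dots=a_{L-1}=0$. Determine $a_L,a_{L+1},\dots$ from the equations $a_t=\sum_lp_{vl}a_{t+l}$, $t\geq0$. The vectors defined by $y^{(t)}_i=\sum_lp_{il}a_{t+l}$ satisfy $y^{(t)}=M_{ZZ}\,y^{(t+1)}$ and $y^{(0)}=\ev_v$, as required.

Now list $U$, then $v$, then $Z-v$ in topological order. If $Z$ has no cycle, just list its single vertex after $U$. Suppose that $i$ is the first vertex having the color of an earlier vertex $i'$. Neither of them is $v$, so every system vertex in $\gamma_i$ or $\gamma_{i'}$ precedes $i$. Those vertices have distinct colors. As $\Gamma(\Pi_n)=\Pi_n$, it follows that $\gamma_i=\gamma_{i'}$, which is impossible in a matching.
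\end{proof}

To recover the one-feedback theorem, take an accessible, dilation-free hypergraph with at most $n+1$ hyperedges. All system vertices but at most one have a single tail, which must be forward. Every cycle of a matching therefore passes through the exceptional vertex, and Proposition~\ref{prop:components} applies.

The next proposition uses large weights instead. Its first step adapts the theorem of \citet{bondy} on induced subsets.

\begin{prop}\label{prop:actuated}
Let $\h$ be directed and have no dilation. If every system vertex has a control tail, then $W=\R^n$ generically.
\end{prop}

\begin{proof}
Fix a matching $\gamma$, and let $S$ be the set of vertices whose matched tail is not a control vertex. For each $i$ keep one control tail $c(i)$, with weight $1$, choosing $c(i)=\gamma_i$ for $i\notin S$. For $i\in S$ also keep $\gamma_i$, with weight $\kappa_i$. Delete everything else. The drift is now $K\psi(x)$ with $K=\diag(\kappa_i)$, where $\psi_i=x^{\gamma_i}$ for $i\in S$, and $\psi_i=0$, $\kappa_i=0$ for $i\notin S$.

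For $T\subseteq S$ put $X_T=\im B+\spn\{\ev_i:i\in T\}$. This subspace is parametrized by the substitution $x_i=u_{c(i)}$ for $i\notin T$. Call monomials \emph{distinct over $T$} if they remain distinct after this substitution. Since $c$ is injective outside $S$, we have $X_S=\R^n$, and the $x^{\gamma_i}$, $i\in S$, are distinct over $S$.

Suppose that $T\neq\emptyset$ and that the $x^{\gamma_i}$, $i\in T$, are distinct over $T$. We claim that they are distinct over $T-v$ for some $v\in T$. If not, then for each $v\in T$ two of their exponent vectors over $T$ differ by a nonzero multiple of $\ev_v-\ev_{c(v)}$. These $|T|$ directions are linearly independent. But the differences of $|T|$ points span at most $|T|-1$ dimensions, which proves the claim.

Applying the claim repeatedly, we can number $S=\{1,\dots,q\}$ so that, for every $s$, the monomials $x^{\gamma_1},\dots,x^{\gamma_s}$ are distinct over $[s-1]=\{1,\dots,s-1\}$. Thus $\spn\psi(X_{[s-1]})$ projects onto the first $s$ coordinates.

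Let $r$ be the generic dimension of $W$. We prove the following by induction on $s$. For all $\kappa_{s+1},\dots,\kappa_q$ there is a subspace $X\supseteq X_{[s]}$ of dimension at most $r$ such that
\begin{equation}\label{eq:constraint}
y\in\spn\psi(X),\quad y_1=\dots=y_s=0\quad\Longrightarrow\quad Ky\in X.
\end{equation}
For such $y$, the vector $Ky$ does not depend on $\kappa_1,\dots,\kappa_s$. For $s=0$ take $X=W$.

For $s\ge1$, let $\kappa_s\to\infty$. Along a subsequence, the subspaces $X^\kappa$ given by the case $s-1$ converge to a subspace $X\supseteq X_{[s-1]}$. Choose fixed vectors $y^{(1)},\dots,y^{(s)}\in\spn\psi(X_{[s-1]})$ whose first $s$ coordinates form the identity matrix. Then $Ky^{(s)}/\kappa_s$ lies in $X^\kappa$ and tends to $\ev_s$, so $X\supseteq X_{[s]}$.

A vector $y$ as in \eqref{eq:constraint} is a limit of vectors $y^\kappa\in\spn\psi(X^\kappa)$. Subtracting $\sum_{i\le s}y^\kappa_iy^{(i)}$ does not change the limit, so we may assume that the first $s$ coordinates of $y^\kappa$ vanish. Then $Ky^\kappa\in X^\kappa$ tends to $Ky$, which proves \eqref{eq:constraint}. The case $s=q$ gives $r=n$.
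\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Combine Propositions~\ref{prop:colors}, \ref{prop:components} and~\ref{prop:actuated} with Theorem~\ref{thm:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
By Proposition~\ref{prop:nec}, structural controllability requires $m\ge1$ and a matching of all $n$ vertices. Such a matching uses at most $m$ control tails, so $n\le\nu+m$. Conversely, let each of $\max\{1,n-\nu\}$ inputs act on every vertex. Then all vertices are accessible and there is no dilation. Apply Theorem~\ref{thm:und}(ii) or Theorem~\ref{thm:dir}(b).
\end{proof}

\section{A Test for Structural Controllability}\label{sec:test}
For even $k$, the results above give the following procedure.
\begin{enumerate}
\item Compute the layers by breadth first search. If a vertex is inaccessible, answer \emph{no}.
\item Compute a maximum matching between the system vertices and their distinct tails. If a vertex is unmatched, answer \emph{no}.
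\item If $\h$ is undirected, or if every system vertex has a control tail, answer \emph{yes}.
\item Compute the coloring of the matching. If it has $n$ colors, answer \emph{yes}. Otherwise answer \emph{undecided}.
\end{enumerate}
The first two steps are the tests proposed by \citet{pickard23}. The procedure runs in polynomial time, since the entries of $M^n$ are at most $(k-1)^n$ and there are at most $n$ rounds of refinement. On undirected hypergraphs it always decides. There the same matching computation, carried out in $\h_a$ for a set $T$, gives the dimension in Theorem~\ref{thm:und}(i).

On directed hypergraphs the answer \emph{undecided} does occur. With the weights suppressed, an example is
\begin{align*}
\dot x_1&=u,&\dot x_2&=u+x_1x_4x_5,&\dot x_3&=u+x_1x_6^2,\\
\dot x_4&=x_1x_2^2,&\dot x_5&=x_1x_3^2,&\dot x_6&=x_1x_2x_3.
\end{align*}
Its only matching has the colors $\{1\}$, $\{2,3\}$ and $\{4,5,6\}$, because $(x_1x_2^2)(x_1x_3^2)=(x_1x_2x_3)^2$. By Theorem~\ref{thm:dir}, in any counterexample to the general directed criterion every matching would have two vertices of the same color. Whether such a counterexample exists remains open.

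\end{document}
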